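\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem*{Aone}{Assumption 1 (Absorbing State)}
\newtheorem*{Atwo}{Assumption 2 (No Anticipation/Spill-Overs)}
\newtheorem*{Athree}{Assumption 3 (Continuity)}
\newtheorem*{Rone}{Remark 1: Strength of the Result}
\newtheorem*{Rtwo}{Remark 2: Comparison to the Original Proof}
\theoremstyle{plain}
\newtheorem*{Tone}{Theorem 1}
\newtheorem*{Ttwo}{Theorem 2}
\newtheorem*{Pone}{Proposition A.1}

\begin{document}
\title{Identification in Duration Diff-in-Diff\\ Without Integrating the Hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deaner and Ku show that treatment effects on an absorbing outcome are identified when there is no anticipation or spill-over and the counterfactual hazard rates of different groups obey a linear restriction whose coefficients are determined by pre-treatment data. Their proof quotes the formula that recovers a survival function from its integrated hazard. We give a short, self-contained proof that uses no integration: one linear combination of log survivals and time has right derivative zero, and so is constant. We require this combination to be continuous. That condition is absent from the original statement, but it is implied by the formula quoted in the original proof, and we show by example that the theorem is false without it.
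\end{abstract}

\newpage

Policy evaluations often concern the time at which a spell ends, such as a spell of unemployment. The share of a group whose spells have ended can only rise and cannot pass one, which makes parallel trends in these shares hard to defend. \citet{DK} propose to restrict hazard rates instead. Their main result, Theorem 2 of that paper, identifies the average effect on the treated when the treated group's counterfactual hazard is a fixed affine function of the hazards of the other groups, there is no anticipation or spill-over, and the pre-treatment periods determine the coefficients. Their Theorem 1 contains the two leading special cases.

The original proof writes each group's change in log survival as an integral of its hazard, takes a linear combination of the integrals, and then uses the restriction to cancel the integrands. The analytic work lies in the first step, which is quoted as standard. Because the hazards are not assumed to be bounded or continuous, this step amounts to recovering a function from a possibly irregular one-sided derivative.

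We observe that the step can be skipped by cancelling first. To see the idea, suppose job-finding rates in two groups always differ by $c$. Then the gap between their negative log survivals, less $ct$, has right derivative zero at every $t$. All that remains is to check that a continuous function with this property is constant, which takes a few lines. The hazard of an individual group is never integrated, so its regularity never comes up. The same argument handles any number of groups.

Some continuity is needed in any proof. A hazard rate defined by a right limit does not register a positive share of individuals leaving at one instant, and the theorem fails if such exits are left unrestricted. The original proof excludes them implicitly. We state a weaker condition explicitly, and so cover every model to which that proof applies.

Sections 1 and 2 give the setting and results. Appendix A contains the counterexample and allows the restriction to fail at exceptional times. The proofs are in Appendix B.

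\subsection*{Related Literature}

The model and the identification formulas are those of \citet{DK}, and we keep their notation and theorem numbers. Their proof is the only earlier one known to us. Proportional hazard versions of diff-in-diff appear in \citet{Hunt} and \citet{WuWen}, and \citet{Wooldridge} studies diff-in-diff for transformed mean outcomes. Among later papers, \citet{HanShah} build synthetic controls from a factor model for survival functions, and \citet{AhnKasahara} restrict the transition probabilities of discrete outcomes. Both work under different identifying assumptions.

The analysis we use is classical. To show that a function is constant we examine the last time at which a tilted copy of it attains a given level. This is the device behind Zygmund's monotonicity lemma (see \citealp[Chapter VI]{Saks}), and our treatment of exceptional times comes from the same source. We write the argument out and claim no novelty for it. On the harder problem of recovering a function from a one-sided derivative, see \citet{HagoodThomson}. It is well known that mass points invalidate the usual exponential formula for survival, and \citet{GillJohansen} survey the general theory. Our contribution is to show that the identification theorem needs only the elementary argument, and to make its continuity requirement explicit.

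\section{Motivation and Background}

Individual $i$ belongs to a group $G_i\in\{1,\dots,K\}$. For each real $t\in[1,T]$, the outcome $Y_{i,t}$ indicates whether the individual's spell is over by time $t$. Data are recorded at $t=1,2,\dots,T$, although equal spacing plays no role below. Group $1$ is treated strictly after time $t^*$, where $1\le t^*<T$, and $Y^{(0)}_{i,t}$ is the outcome that would have occurred with no intervention. The target is
\[
\tau_t:=E[Y_{i,t}-Y^{(0)}_{i,t}\mid G_i=1].
\]
The factual mean is observed, so the problem is to recover $E[Y^{(0)}_{i,t}\mid G_i=1]$. \citet{DK} maintain the following two conditions.

\begin{Aone}
Both $Y_{i,t}$ and $Y^{(0)}_{i,t}$ take values in $\{0,1\}$ and are non-decreasing in $t$.
\end{Aone}

\begin{Atwo}
$Y_{i,t}=Y^{(0)}_{i,t}$ whenever $t\le t^*$ or $G_i\neq1$.
\end{Atwo}

\section{Model and Identification}

The counterfactual hazard of Group $k$ is
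\begin{equation}
h^{(0)}_k(t):=\lim_{\delta\downarrow0}\frac{P(Y^{(0)}_{i,t+\delta}=1\mid Y^{(0)}_{i,t}=0,\,G_i=k)}{\delta},\label{hazard}
\end{equation}
and its counterfactual negative log survival is
\begin{equation}
R^{(0)}_{k,t}:=-\ln\big(1-E[Y^{(0)}_{i,t}\mid G_i=k]\big).\label{R}
\end{equation}
As in the original paper, these are understood to be well-defined real numbers. We write $R_{k,t}$ for (\ref{R}) with factual outcomes, and $\Delta_{t-1}R_{k,t}:=R_{k,t}-R_{k,1}$.

The identifying restriction is that, for some constants $\beta_1,\dots,\beta_K$,
\begin{equation}
h^{(0)}_1(t)=\beta_1+\sum_{k=2}^K\beta_kh^{(0)}_k(t),\qquad 1\le t<T.\label{linear}
\end{equation}
With $K=2$, the case $(\beta_1,\beta_2)=(c,1)$ is called \emph{common dynamics} and the case $(\beta_1,\beta_2)=(0,c)$ is called \emph{proportional hazards}. Our proof concerns the single function
\begin{equation}
D(t):=R^{(0)}_{1,t}-\beta_1t-\sum_{k=2}^K\beta_kR^{(0)}_{k,t},\label{D}
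\end{equation}
formed with the coefficients in (\ref{linear}).

\begin{Athree}
$D$ is continuous on $[1,T]$.
\end{Athree}

This holds, whatever the coefficients, if the counterfactual survival functions are continuous on $[1,T]$. It places no restriction on the shares whose spells are already over at time $1$. Remark 1 explains why it costs no generality relative to the original result.

\subsection{Identification}

The equations below hold for all real $t$ in the stated ranges. Statements about uniqueness and identification refer to the times at which data are recorded.

\subsubsection{Identification Under Common Dynamics/Proportional Hazards}

\begin{Tone}
Let Assumptions 1--3 hold, with $K=2$ and at least two observed pre-treatment periods. Under common dynamics, $c$ and $R^{(0)}_{1,t}$ are identified by
\begin{align*}
c&=\frac{\Delta_{t-1}R_{1,t}-\Delta_{t-1}R_{2,t}}{t-1}, && 1<t\le t^*,\\
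R^{(0)}_{1,t}&=R_{1,1}+\Delta_{t-1}R_{2,t}+(t-1)c, && 1\le t\le T.
\end{align*}
Under proportional hazards, provided $E[Y_{i,t}\mid G_i=2]\ne E[Y_{i,1}\mid G_i=2]$ at some observed $t\le t^*$, they are identified by
\begin{align*}
\Delta_{t-1}R_{1,t}&=c\,\Delta_{t-1}R_{2,t}, && 1<t\le t^*,\\
R^{(0)}_{1,t}&=R_{1,1}+c\,\Delta_{t-1}R_{2,t}, && 1\le t\le T.
\end{align*}
In both cases $E[Y^{(0)}_{i,t}\mid G_i=1]=1-\exp(-R^{(0)}_{1,t})$ and $\tau_t$ are identified.
\end{Tone}

\subsubsection{Identification Under General Linear Restrictions}

Prior knowledge of the coefficients is described by a set $\mathcal B\subseteq\mathbb R^K$, which may be arbitrary. Suitable choices give the two cases above, as well as hazard versions of triple differences and synthetic control.

\begin{Ttwo}
Let Assumptions 1--3 hold, and let (\ref{linear}) hold with $(\beta_1,\dots,\beta_K)$ in a known set $\mathcal B$. Then
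\begin{align}
\frac{\Delta_{t-1}R_{1,t}}{t-1}&=\beta_1+\sum_{k=2}^K\beta_k\frac{\Delta_{t-1}R_{k,t}}{t-1}, && 1<t\le t^*,\label{pre}\\
R^{(0)}_{1,t}&=R_{1,1}+(t-1)\beta_1+\sum_{k=2}^K\beta_k\Delta_{t-1}R_{k,t}, && 1\le t\le T.\label{post}
\end{align}
If (\ref{pre}) has only one solution in $\mathcal B$, then the coefficients are identified, and so are $R^{(0)}_{1,t}$, the counterfactual mean $E[Y^{(0)}_{i,t}\mid G_i=1]=1-\exp(-R^{(0)}_{1,t})$, and $\tau_t$.
\end{Ttwo}

Given Assumption 2, both displayed equations say that $D(t)=D(1)$. The restriction (\ref{linear}) says that the right derivative of $D$ is zero. The proof passes directly from the second statement to the first.

\begin{Rone}
\citet{DK} do not list Assumption 3. However, their proof of Theorem 2 begins by asserting that, for every group and every $t\in(1,T]$,
\begin{equation}
R^{(0)}_{k,t}-R^{(0)}_{k,1}=\int_1^th^{(0)}_k(s)\,ds.\label{integrated}
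\end{equation}
This makes each $R^{(0)}_{k,t}$ continuous in $t$, and so implies Assumption 3. The conclusion of the theorem implies it too: if Assumption 2 holds and (\ref{post}) is true at all real $t\in[1,T]$, then $D$ is constant and hence continuous. Thus, given the other hypotheses, Assumption 3 is necessary and sufficient for (\ref{post}) to hold throughout $[1,T]$. Appendix A.1 shows that it does not follow from those hypotheses.
\end{Rone}

\begin{Rtwo}
We neither use nor reprove (\ref{integrated}). For continuously differentiable survival functions that identity is the elementary fundamental theorem of calculus, and the saving is small. For general continuous survival functions, establishing it means showing that the right derivative in (\ref{hazard}) is integrable and that log survival has no singular part. Both questions disappear once the hazards have cancelled. The only global fact we need is that a non-empty, closed and bounded set of times has a last element.

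Indeed, our proof applies in some models where (\ref{integrated}) is false. Under common dynamics, Assumption 3 asks only that the \emph{ratio} of the two survival functions be continuous. It therefore permits a deadline at which the same fraction of survivors exits from each group.
\end{Rtwo}

\appendix

\section{Additional Results}

Neither result in this appendix is used to prove Theorems 1 and 2.

\subsection{Failure of Identification Without Continuity}

Take $K=2$, $t^*=2$ and $T=3$. In both groups let $Y_{i,t}=1\{L_i\le t\}$, where $L_i-1$ is standard exponential. We give two counterfactuals compatible with these data.

In the first, $Y^{(0)}_{i,t}=Y_{i,t}$ for everyone, so $\tau_3=0$. In the second, an independent fair coin selects members of Group $1$ for whom $Y^{(0)}_{i,t}=1\{\min(L_i,5/2)\le t\}$, and $Y^{(0)}_{i,t}=Y_{i,t}$ for everyone else. The counterfactual survival of Group $1$ is now $e^{1-t}$ for $t<5/2$ and $e^{1-t}/2$ for $t\ge5/2$, so $\tau_3=-e^{-2}/2$.

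Assumptions 1 and 2 hold in both models. In both, the right limit (\ref{hazard}) equals $1$ for each group at every time, including $t=5/2$. Hence common dynamics holds with $c=0$ and proportional hazards holds with $c=1$, and under either specification the pre-treatment data determine $c$. Yet the same data arise from two different values of $\tau_3$. The only hypothesis that fails is Assumption 3: in the second model $D$ jumps by $\ln2$ at $t=5/2$.

\subsection{Exceptional Times}

One may wish to allow a hazard that is infinite at the start of a spell, as in some Weibull models, or to define hazards through densities and hence only almost everywhere. The same proof covers both conventions.

\begin{Pone}
Theorems 1 and 2 remain true if the hazards are required to exist, be finite, and satisfy (\ref{linear}) only outside a set $N$ of times, provided that either (i) $N$ is countable, or (ii) $N$ has Lebesgue measure zero and $D$ is absolutely continuous.
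\end{Pone}

In particular, $D$ is absolutely continuous when the counterfactual survival functions are, since on $[1,T]$ each is bounded below by its positive value at $T$.

\section{Proofs}

\begin{proof}[Proof of Theorem 1]
Apply Theorem 2 with $\mathcal B=\{(c,1):c\in\mathbb R\}$ or $\mathcal B=\{(0,c):c\in\mathbb R\}$. In the first case, (\ref{pre}) at any observed $t\in(1,t^*]$ determines $c$. In the second, it does so at any such $t$ with $\Delta_{t-1}R_{2,t}\ne0$, and the hypothesis on Group $2$ supplies one.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Fix $s\in[1,T)$ and a group $k$, and let $p_\delta$ be the conditional probability in (\ref{hazard}) at time $s$. By Assumption 1, survival at $s+\delta$ is survival at $s$ multiplied by $1-p_\delta$. So as $\delta\downarrow0$,
\[
R^{(0)}_{k,s+\delta}-R^{(0)}_{k,s}=-\ln(1-p_\delta)=\delta h^{(0)}_k(s)+o(\delta).
\]
By (\ref{linear}), the right derivative of $D$ at $s$ is therefore zero.

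Suppose $D(t)<D(1)$ for some $t$. Choose $\varepsilon>0$ so small that $g(s):=D(s)+\varepsilon s$ satisfies $g(t)<g(1)$, and take any $y$ with $g(t)<y<g(1)$. By continuity there is a last $s\in[1,t]$ with $g(s)\ge y$, and $s<t$. But $g$ has right derivative $\varepsilon>0$ at $s$, so $g>y$ just after $s$, a contradiction. The same argument applied to $-D$ excludes $D(t)>D(1)$. Hence $D(t)=D(1)$ for all $t\in[1,T]$, that is,
\[
R^{(0)}_{1,t}=R^{(0)}_{1,1}+(t-1)\beta_1+\sum_{k=2}^K\beta_k\big(R^{(0)}_{k,t}-R^{(0)}_{k,1}\big).
\]

Assumption 2 removes every superscript on the right, which gives (\ref{post}). For $1<t\le t^*$ it also removes the one on the left, which gives (\ref{pre}). If (\ref{pre}) determines the coefficients within $\mathcal B$, then the right side of (\ref{post}) is known from the data, and inverting (\ref{R}) yields the counterfactual mean and $\tau_t$.
\end{proof}

\begin{proof}[Proof of Proposition A.1]
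Only the second paragraph of the preceding proof changes. The last time $s$ found there satisfies $g(s)=y$ by continuity, so $1<s<t$, and the contradiction stands unless $s\in N$. As $y$ was arbitrary, the image $g(N\cap(1,t))$ must contain the whole interval $(g(t),g(1))$.

In case (i) this is impossible because the image is countable. In case (ii), $g$ is absolutely continuous. We can therefore cover $N\cap(1,t)$ by disjoint open subintervals of $(1,t)$ whose total length is so small that the oscillations of $g$ over them sum to less than $g(1)-g(t)$. Their images cannot cover $(g(t),g(1))$, which is again a contradiction.
\end{proof}

\end{document}
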